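# Exact error rates for general modularities in nonparametric network models

Claude

*Autonomous unpublished manuscript*

**Bickel and Chen showed that maximizing a modularity recovers the communities of a block model when the average degree λ is much larger than log n. The failure probability decays exponentially in λ, at an unspecified rate. We compute this rate exactly for general smooth modularities, for sparse graphs sampled from any bounded kernel, and for degrees diverging arbitrarily slowly. For block models we obtain a necessary and sufficient condition for exact recovery and a Poisson law in the critical window. For smooth kernels the rate is zero, and the misclassified fraction is an explicit constant times λ^(−1/2). In particular, the likelihood modularity succeeds on the information-theoretic boundary itself, whereas with two communities the Newman–Girvan modularity reaches that boundary only in the symmetric model.**

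modularity | profile likelihood | exact recovery | large deviations | graphon

A modularity scores a division of a network by the sizes of the groups and the numbers of edges within and between them. Bickel and Chen (1) gave a consistency theorem for such criteria, aimed at the Newman–Girvan (N-G) modularity (2) and the likelihood modularity (L-M). Suppose that the true communities of a block model uniquely maximize the population criterion, that regularity conditions hold, and that $\lambda/\log n\to\infty$. Their Theorem 1 says that the maximizer $\hat{\mathbf c}$ then satisfies $\limsup\lambda^{-1}\log\mathbb P(\hat{\mathbf c}\ne\mathbf c)<0$. Zhao, Levina and Zhu (3) extended the theory to degree-corrected models and proved weak consistency for $\lambda\to\infty$. See ref. 4 for a correction to the proof, and ref. 5 for the difficulty that L-M is not Lipschitz.

The limits of what any method can do are now well understood for block models. The threshold for exact recovery was found in refs. 6 and 7 for two symmetric communities, and in general by Abbe and Sandon (8) in terms of the Chernoff–Hellinger divergence. Algorithms with a likelihood refinement step attain the optimal error exponent (9–11), and even the optimal error up to a constant factor (12, 13).

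Less is known about the maximizers of modularities. The closest result is that of Cerqueira and Leonardi (14). They proved that L-M, restricted to groups of linear size, is consistent strictly above the Chernoff–Hellinger threshold, and they left the boundary case open. Arts (15) gives a sufficient condition at logarithmic degree for a degree-corrected Poisson likelihood. Newman (16) relates N-G to the likelihood of a planted partition. Outside block models, refs. 17–19 study how fitted partitions and optimal criterion values approximate their population counterparts. We know of no matching upper and lower error bounds for a general modularity.

We give such bounds here. The gradient of the modularity defines a linear rule for classifying one vertex when all other labels are known, and we show that the maximizer makes essentially the mistakes of this rule. The reduction to one vertex is familiar for likelihood methods (7–9). Our contribution is to establish it, in both directions, for a nonlinear criterion that need have no connection with the likelihood. We state three theorems, apply them to N-G and L-M, and close with examples and open problems. The theorems are proved in the Appendix.

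## Random Graph Models

We use the nonparametric model of ref. 1. Let $w\ge0$ be a symmetric measurable function on $[0,1]^2$ with $\iint w=1$ and $B=\sup w<\infty$. Let $\xi_1,\dots,\xi_n$ be independent and uniform on $[0,1]$. Given $\xi$, the edge indicators $A_{ij}=A_{ji}$, $i<j$, are independent with means $\rho w(\xi_i,\xi_j)$, and $A_{ii}=0$. Only $\rho=\rho_n\le 1/B$ depends on $n$. Throughout, the expected degree $\lambda=(n-1)\rho$ tends to infinity.

A block model is the case in which $[0,1]$ is divided into sets of measures $\pi_1,\dots,\pi_K>0$ and $w=S_{ab}$ on their products. For other kernels, the target of estimation is the partition that the modularity prefers in the population.

## Modularities and Their Error Exponents

Fix $K\ge2$. For an assignment $\mathbf e\in\{1,\dots,K\}^n$, let $T(\mathbf e)=(M,f)$, where
$$M_{ab}=\frac1{n\lambda}\sum_{i,j}A_{ij}1(e_i=a,e_j=b),\qquad f_a=\frac1n\sum_i1(e_i=a).$$
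A modularity is a criterion $Q(\mathbf e)=F_n(T(\mathbf e))$ that is invariant under permutations of the labels. For a measurable map $r$ from $[0,1]$ to the probability vectors on $\{1,\dots,K\}$, put
$$T(r)=\Big(\iint w(x,y)\,r(x)r(y)^T\,dx\,dy,\ \int r\Big).$$
Partitions are the maps whose values are coordinate vectors. We assume that there is a permutation invariant limit $F$ with the following properties.

**I.** $F(T(r))$ is maximized by a partition $\kappa:[0,1]\to\{1,\dots,K\}$ whose classes have positive measure. Up to null sets, the only maximizers are $\kappa$ and its relabelings.

Write $c_i=\kappa(\xi_i)$ and $\tau=T(\kappa)=(W,\pi)$.

**II.** a) On a neighborhood of $\tau$, $F_n$ and $F$ are continuously differentiable, and $F_n\to F$ and $\nabla F_n\to\nabla F$ uniformly. b) Let $z_n=(M,f)$ be possible values of $T(\mathbf e)$ that converge, along a subsequence, to some $T(r)$. If $\limsup M_{ab}\log\{M_{ab}/(6Bf_af_b)\}\le0$ for all $a,b$, then $F_n(z_n)\to F(T(r))$. Terms with $M_{ab}=0$ are read as zero.

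For block models, I is condition I of ref. 1. Condition II(b) is automatic if $F_n=F$ is continuous. Its weaker form lets us include L-M with no restriction on group sizes.

Let $\hat{\mathbf c}$ be a maximizer of $Q$. More generally, it may be any assignment that no change of a single label improves and that satisfies $Q(\hat{\mathbf c})\ge\max Q-o(1)$, with a deterministic $o(1)$. Relabel $\hat{\mathbf c}$ to agree best with $\mathbf c$, and put
$$\mathcal E=\{i:\hat c_i\ne c_i\},\qquad N=|\mathcal E|.$$

Write the differential of $F$ at $\tau$ as $\sum\Gamma_{ab}\,dM_{ab}+\sum\gamma_a\,df_a$, with $\Gamma$ symmetric. Define affine scores on $\mathbb R^K$, and their differences, by
$$\ell_a(z)=2\sum_k\Gamma_{ak}z_k+\gamma_a,\qquad \ell_b(z)-\ell_a(z)=u^{ab}\cdot z+v^{ab}.$$
A vertex at $x$ has the profile $\theta_k(x)=\int w(x,y)1(\kappa(y)=k)\,dy$. Let $\Theta_a$ be the support of the law of $\theta(\xi_1)$ given $c_1=a$. In a block model, $\Theta_a$ is the single point $\theta^a=(\pi_kS_{ak})_k$. Put
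$$\psi_{ab}(t,\theta)=-tv^{ab}-\sum_k\theta_k\big(e^{tu^{ab}_k}-1\big),\qquad J_{ab}(\theta)=\sup_{t\ge0}\psi_{ab}(t,\theta),$$
$$s=s_Q=\min_{a\ne b}\ \min_{\theta\in\Theta_a}J_{ab}(\theta).\tag{1}$$
The minimum is attained by lower semicontinuity, and $0\le s\le B$ because some $v^{ab}\ge0$. By concavity in $t$, we have $s>0$ exactly when $\ell_a>\ell_b$ on $\Theta_a$ for all $a\ne b$. For block models this is condition III(c) of ref. 1.

For lower bounds we exclude the degenerate case in which a wrong score can tie the right one but never exceed it.

**III.** Each $(a,b,\theta)$ attaining the minimum in Eq. 1 has $v^{ab}>0$ or $\theta_ku_k^{ab}>0$ for some $k$.

**Theorem 1.** *Suppose I and II hold.*

*(a) For every $s'<s$ there is $\zeta>0$ such that, for large $n$ and all integers $m\ge1$,*
$$\mathbb P(N\ge m)\le\big(ne^{-s'\lambda}/m\big)^m+e^{-\zeta n}.$$

*(b) If also III holds and $\rho\to0$, then*
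$$\frac1\lambda\log\frac{\mathbb EN}n\to-s,\qquad \frac1\lambda\log\mathbb P(N>0)+\Big(s-\frac{\log n}\lambda\Big)_+\to0.$$
*If moreover $\lambda=O(\log n)$ and $\limsup s\lambda/\log n<1$, then $\lambda^{-1}\log(N/n)\to-s$ in probability.*

When $s>0$ and $\lambda/\log n\to\infty$, part (a) gives the conclusion of Bickel and Chen. Part (b) shows that, for sparse graphs, their upper limit is a limit and equals $-s$. It also places the threshold for exact recovery at $\lambda=s^{-1}\log n$.

The next two results require more smoothness.

**IV.** $F$ is twice continuously differentiable near $\tau$, and $\nabla F_n-\nabla F=O(\rho)$ uniformly there.

In a block model, call $(a,b)$ *critical* if $J_{ab}(\theta^a)=s$. Under III and $s>0$, the supremum defining $J_{ab}(\theta^a)$ for such a pair is attained at some $t_{ab}\in(0,\infty)$. Let $\phi_0=0.3989\ldots$ be the standard normal density at zero, and put
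$$\sigma_{ab}^2=\sum_k\theta^a_k(u_k^{ab})^2e^{t_{ab}u_k^{ab}},\qquad C_Q=\phi_0\sum_{(a,b)\text{ critical}}\frac{\pi_a}{t_{ab}\sigma_{ab}}.$$
Call the pair *lattice* if $u^{ab}_1,\dots,u^{ab}_K$ are integer multiples of one number.

**Theorem 2.** *Consider a block model with all $S_{ab}>0$, and let $\kappa$ be its block partition. Suppose I–IV hold, $s>0$ and $\lambda^3/n\to0$. Put $\nu_n=n\lambda^{-1/2}e^{-s\lambda}$. Then*
$$\mathbb EN\asymp\nu_n,\qquad\mathbb P(N>0)\asymp\min(1,\nu_n).$$
*If no critical pair is lattice, then*
$$\mathbb EN\sim C_Q\nu_n,\qquad \mathbb P(N>0)\sim1-e^{-C_Q\nu_n},$$
*and $N$ converges in law to Poisson$(C_Q\nu)$ whenever $\nu_n\to\nu\in(0,\infty)$.*

**Corollary 1.** *Under the assumptions of Theorem 2, but with no upper bound on $\lambda$, $\mathbb P(N=0)\to1$ if and only if*
$$s\lambda+\tfrac12\log\lambda-\log n\to\infty.\tag{2}$$

Indeed, Theorem 2 applies along subsequences with $\lambda\le\log^2n$. Along those with $\lambda>\log^2n$, both assertions hold by Theorem 1(a).

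If $w$ is continuous, then $s=0$. The reason is that the closed supports of two classes must meet, so that some profile belongs to both $\Theta_a$ and $\Theta_b$. The errors then come from the boundaries between classes. Put $g_a(x)=\ell_a(\theta(x))$, and assume that the population optimum is nondegenerate in the following sense.

**V.** a) $w$ is positive and continuously differentiable. b) $\kappa$ is constant between cut points $0<x_1<\dots<x_p<1$, with label $a_j$ to the left of $x_j$ and $b_j\ne a_j$ to the right. c) The maximum of $g_a(x)$ over $a$ is attained only at $\kappa(x)$, except at $x_j$, where it is attained exactly at $a_j$ and $b_j$ and where $\beta_j=(g_{b_j}-g_{a_j})'(x_j)>0$. d) Moving the cut points by a small vector $D$ lowers $F(T(\kappa))$ by at least a positive constant times $|D|^2$.

**Theorem 3.** *Suppose I, II, IV and V hold, $\lambda^3/n\to0$, and $\hat{\mathbf c}$ is an exact maximizer of $Q$. With $\sigma_j^2=\sum_k\theta_k(x_j)(u_k^{a_jb_j})^2$,*
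$$\sqrt\lambda\,\frac Nn\to2\phi_0\sum_{j=1}^p\frac{\sigma_j}{\beta_j}\quad\text{in probability.}$$

## Thresholds for N-G and L-M

In this section the model is a block model, and $S$ has positive entries and distinct rows. The Chernoff–Hellinger divergence (8) is
$$\mathrm{CH}_{ab}=\max_{0\le t\le1}\sum_k\big\{(1-t)\theta_k^a+t\theta_k^b-(\theta_k^a)^{1-t}(\theta_k^b)^t\big\}.$$

**Corollary 2.** *L-M satisfies I–IV, and $s_{LM}=\min_{a\ne b}\mathrm{CH}_{ab}$. It therefore recovers the communities exactly, with probability tending to 1, if and only if Eq. 2 holds. This includes the boundary case $\rho=\log n/n$, $s_{LM}=1$.*

*Proof.* Let $f_{ab}$ be the fraction of ordered pairs of distinct vertices that have labels $(a,b)$. Multiply the Bernoulli profile log-likelihood by $2/(n\lambda)$ and drop a term free of $\mathbf e$. The result is
$$F_n=\sum_{a,b}M_{ab}\{\log(M_{ab}/f_{ab})+\chi(\rho M_{ab}/f_{ab})\},$$
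where $\chi(x)=1+x^{-1}(1-x)\log(1-x)\in[0,x]$. Since $s_{LM}$ is the exponent for sparse graphs, take $\rho\to0$ here and in Corollary 3. The limit is $F=\sum M_{ab}\log\{M_{ab}/(f_af_b)\}$, and II(a) and IV hold because $W$ is positive.

In II(b), only terms with $f_af_b\to0$ need attention, and for these $M_{ab}\to0$. We have $f_{ab}\ge f_af_b/2$ whenever $M_{ab}>0$. Such a term therefore lies between $-f_{ab}$ and $M_{ab}\log\{M_{ab}/(6Bf_af_b)\}+O(M_{ab})$, and it tends to zero.

For I, let $R_{ak}$ be the mass of block $k$ that receives label $a$. By Jensen's inequality, the $(a,b)$ term of $F$ is at most $\sum_{k,l}R_{ak}R_{bl}S_{kl}\log S_{kl}$. These bounds sum to $F(\tau)$. Equality forces any two blocks that share a label to have equal rows in $S$, so it holds only for relabelings.

Differentiation gives $u_k^{ab}=2\log(\theta^b_k/\theta^a_k)$ and $v^{ab}=2\sum_k(\theta^a_k-\theta^b_k)$. Hence $J_{ab}=\mathrm{CH}_{ab}$. If no $u^{ab}_k$ is positive then $v^{ab}>0$, which gives III. ∎

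The boundary case answers the question of ref. 14. The size restriction imposed there is inactive with probability tending to 1.

**Corollary 3.** *For any modularity satisfying I and II, with $\kappa$ the block partition, $\min(J_{ab},J_{ba})\le\mathrm{CH}_{ab}$. Equality holds if and only if $\ell_b-\ell_a$ is a positive multiple of the corresponding function for L-M.*

*Proof.* Let $z_k=(\theta_k^a)^{1-t}(\theta_k^b)^t$ at the $t\in(0,1)$ that defines $\mathrm{CH}_{ab}$. By stationarity, the L-M score difference vanishes at $z$. It follows that the strictly concave function $G(y)=\sum_k\{y_kz_k-\theta^a_k(e^{y_k}-1)\}$ has maximum $\mathrm{CH}_{ab}$, attained at $y^*=(\log(z_k/\theta_k^a))_k\neq0$.

Interchanging $a$ and $b$ if necessary, assume $u^{ab}\cdot z+v^{ab}\ge0$. Then
$$\psi_{ab}(t,\theta^a)=G(tu^{ab})-t(u^{ab}\cdot z+v^{ab})\le\mathrm{CH}_{ab}.$$
The supremum can equal $\mathrm{CH}_{ab}$ only if $u^{ab}$ is a positive multiple of $y^*$ and $u^{ab}\cdot z+v^{ab}=0$. These conditions determine $\ell_b-\ell_a$ up to a positive factor. L-M satisfies them and attains equality. ∎

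For $K=2$, the function $\ell_2-\ell_1$ determines the differential of $F$ on $\{\sum M_{ab}=1\}$. So if a modularity has the optimal exponent on an open set of parameters, its limit $F$ is locally an increasing function of that of L-M on this set.

For N-G, $F_n=F=\sum_a\{M_{aa}/M_{++}-(M_{a+}/M_{++})^2\}$, where $+$ denotes summation over an index. With $W_a=W_{a+}$,
$$u^{ab}_k=2\{1(k=b)-1(k=a)+W_a-W_b\},\qquad v^{ab}=0.$$
Conditions II–IV hold, so Eq. 1 gives the exponent whenever I holds.

For $K=2$, direct calculation gives $F(T(r))=2\det(W)(R_{11}/\pi_1-R_{12}/\pi_2)^2$. Thus I holds exactly when $\det S>0$. In that case the weighted arithmetic–geometric mean inequality evaluates Eq. 1:
$$s_{NG}=\min_{a=1,2}\Big\{\theta^a_1+\theta^a_2-\Big(\frac{\theta_1^a}{W_1}\Big)^{W_1}\Big(\frac{\theta_2^a}{W_2}\Big)^{W_2}\Big\}.\tag{3}$$

**Corollary 4.** *If $K=2$ and $\det S>0$, then $s_{NG}=s_{LM}$ if and only if $\pi_1=\pi_2$ and $S_{11}=S_{22}$.*

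*Proof.* By Corollary 3, equality requires $v^{12}=0$ for L-M, which means equal expected degrees. Then $W_a=\pi_a$ and $S_{aa}/S_{12}=1+x/\pi_a$ for some $x>0$. The two vectors $u^{12}$ are proportional exactly when $\pi_1\log(1+x/\pi_1)=\pi_2\log(1+x/\pi_2)$. The function $y\mapsto y\log(1+x/y)$ is strictly increasing. ∎

## Computational Issues

Theorems 1 and 2 do not require global optimization. Start from any assignment with $o_P(n)$ errors, and switch single labels while $Q$ increases. The search stops after polynomially many steps, because $T$ takes polynomially many values. By the proof of Lemma 1 below, the starting value is already $\max Q-o_P(1)$. Hence, with probability tending to 1, the output coincides with an estimator covered by these theorems, and it has the same threshold and limit law.

## Examples

**Two unequal communities.** Take $\pi=(1/2,1/2)$ and edge probabilities
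$$\frac{\log n}n\begin{pmatrix}32&4\\4&6\end{pmatrix}.$$
Both communities are assortative. Eq. 3 gives $s_{NG}\lambda/\log n\to0.813\ldots$, so N-G misclassifies $n^{0.186\ldots+o_P(1)}$ vertices. Taking $t=1/2$ in $\mathrm{CH}_{12}$ gives $\lim s_{LM}\lambda/\log n>3.39$, so L-M misclassifies none with probability tending to 1. For exact recovery, N-G needs more than four times the degree that L-M needs.

**A kernel without blocks.** Take $w(x,y)=1+\frac12(2x-1)(2y-1)$ and N-G with $K=2$. Then $F(T(r))=\{\int(2x-1)r_2(x)\,dx\}^2$. Conditions I and V hold with one cut at $1/2$, where $\beta_1=1$ and $\sigma_1=2$. Theorem 3 gives $\sqrt\lambda\,N/n\to4\phi_0\approx1.60$.

## Discussion

1. Condition I determines which partition a modularity estimates. In Theorems 1–3, the accuracy with which it does so depends on the modularity only through its gradient at that partition.
2. Comparing a competing assignment only with $\mathbf c$ gives one inequality, and hence one Chernoff parameter for all its errors. Stability under single switches gives one inequality per error. We tilt each separately, which yields the exact exponent and needs no bound on the number of distinct profiles.

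## Open Problems

1. For fixed $\rho>0$ we have only the bound in Theorem 1(a). Large deviations of $\xi$ then occur on the same scale as those of a single vertex.
2. In the lattice case of Theorem 2 we determine the order of the error but not its constant, which depends on how ties are broken.
3. Growing $K$, unbounded kernels, and L-M with zeros in $S$ are not covered.

## Appendix: Proofs

The constants $C$ and $\zeta>0$ may change from line to line. Let $Z_{ik}=\sum_jA_{ij}1(c_j=k)$. Let $d_i$ be the degree of $i$, and $d_V(i)$ its number of neighbors in a set $V$. Put
$$X_{ib}=\lambda\{\ell_b(Z_i/\lambda)-\ell_{c_i}(Z_i/\lambda)\},\qquad X_i=\max_{b\ne c_i}X_{ib},\qquad C_0=2\max_{a,b,k}|u_k^{ab}|.$$
Let $\Omega_\eta$ be the event, determined by $\xi$, that for all $i$ we have $\theta(\xi_i)\in\Theta_{c_i}$ and $|\lambda^{-1}\mathbb E(Z_i\mid\xi)-\theta(\xi_i)|\le\eta$. For fixed $\eta>0$ and large $n$, Hoeffding's inequality conditional on $\xi_i$ gives $\mathbb P(\Omega_\eta^c)\le e^{-\zeta n}$.

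### Two lemmas

The first lemma is a compactness argument of the kind used in refs. 1, 3 and 17.

**Lemma 1.** *For any $\epsilon,\delta>0$ there is $\zeta>0$ such that, for large $n$ and with probability at least $1-e^{-\zeta n}$, we have $N\le\delta n$ and*
$$\begin{aligned}X_i&\ge-C_0d_{\mathcal E}(i)-\epsilon(d_i+\lambda)&&\text{for all }i\in\mathcal E,\\X_i&\le C_0d_{\mathcal E}(i)+\epsilon(d_i+\lambda)&&\text{for all }i\notin\mathcal E.\end{aligned}\tag{4}$$

*Proof.* Fix $\eta>0$. Choose a finite partition of $[0,1]$ into cells that refines $\kappa$, and a function $0\le w'\le B$ that is constant on products of cells, with $\|w-w'\|_1\le\eta$. The following hold outside an event of probability $e^{-\zeta n}$.

(i) The vector of cell frequencies is within $\eta$ of its mean in $\ell^1$, and the average of $|w-w'|(\xi_i,\xi_j)$ over pairs is at most $2\eta$. Both follow from the bounded differences inequality.

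(ii) $|T(\mathbf e)-\mathbb E(T(\mathbf e)\mid\xi)|\le\eta$ for all $\mathbf e$. Bernstein's inequality gives failure probability $e^{-\zeta n\lambda}$ for each of the $K^n$ assignments.

(iii) $M_{ab}\log\{M_{ab}/(6Bf_af_b)\}\le\eta$ for all $\mathbf e,a,b$. Here $\mathbb E(M_{ab}\mid\xi)\le2Bf_af_b$. A sum of independent indicators with mean at most $\mu$ is at least $x\ge\mu$ with probability at most $(e\mu/x)^x$. Each failure therefore has probability at most $e^{-\eta n\lambda/2}$.

Let $r_{\mathbf e}$ equal, on each cell, the empirical distribution of the labels $e_i$ in that cell, chosen arbitrarily on empty cells. By (i) and (ii), for every permutation $\sigma$,
$$|T(\mathbf e)-T(r_{\mathbf e})|\le C\eta,\qquad\Big|\frac1n\sum_i1(e_i=\sigma c_i)-\int r_{\mathbf e,\sigma\kappa(x)}(x)\,dx\Big|\le C\eta,\tag{5}$$
where $C$ depends only on $B$ and $K$.

We claim that (i)–(iii) imply $N\le\delta n$ if $\eta$ is small and $n$ is large. Otherwise there is a sequence of outcomes with $\eta\to0$, $n\to\infty$ and $N>\delta n$. Along a subsequence, $r_{\hat{\mathbf c}}$ converges weakly in $L^2$ to some $r$. The integral operator with kernel $w$ is compact, so $T(\hat{\mathbf c})\to T(r)$. Also $T(\mathbf c)\to\tau$. Condition II gives $F(T(r))\ge F(\tau)$, so $r$ is a relabeling of $\kappa$ by I. This contradicts the second part of Eq. 5.

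We may decrease $\delta$. By Eq. 5, every assignment that differs from $\mathbf c$ in at most $2\delta n$ places has $|T(\mathbf e)-\tau|\le C(\delta+\eta)$. Let $\hat Z_i$ count the neighbors of $i$ by their labels in $\hat{\mathbf c}$. By II(a) and the mean value theorem, changing $\hat c_i$ from $a$ to $b$ changes $n\lambda Q$ by
$$u^{ab}\cdot\hat Z_i+\lambda v^{ab},$$
up to an error of at most $\epsilon(d_i+\lambda)$ when $\delta$ and $\eta$ are small. Replacing $\hat Z_i$ by $Z_i$ costs at most $C_0d_{\mathcal E}(i)$. No switch increases $Q$, and Eq. 4 follows. ∎

Call a set $V$ of vertices *$\epsilon$-closed* if
$$X_i+C_0d_V(i)+\epsilon(d_i+\lambda)\ge0\quad\text{for every }i\in V.$$
By Eq. 4, $\mathcal E$ is $\epsilon$-closed.

**Lemma 2.** *Let $s'<s$. There are $\epsilon,\delta,\eta,C>0$ such that the following holds on $\Omega_\eta$ for large $n$. For every $V$ with $|V|\le2\delta n$ and every set $G$ of pairs in $V$,*
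$$\mathbb P(V\text{ is }\epsilon\text{-closed and all pairs in }G\text{ are edges}\mid\xi)\le(C\rho)^{|G|}e^{-s'\lambda|V|}.$$

*Proof.* Fix $s''\in(s',s)$. The open sets $\{\theta:\psi_{ab}(t,\theta)>s''\}$, $t\ge0$, cover the compact set $\Theta_a$. So there is $t_{\max}<\infty$ such that each $a\ne b$ and $\theta\in\Theta_a$ have some $t\le t_{\max}$ with $\psi_{ab}(t,\theta)>s''$.

Fix labels $b_i\ne c_i$ for $i\in V$, and choose such a $t_i$ for each $(c_i,b_i,\theta(\xi_i))$. If $V$ is $\epsilon$-closed and $X_i=X_{ib_i}$ on $V$, then
$$\Lambda=\sum_{i\in V}t_i\{X_{ib_i}+C_0d_V(i)+\epsilon(d_i+\lambda)\}\ge0.$$
The probability that this happens and that all pairs in $G$ are edges is at most $\mathbb E(e^\Lambda\prod_GA_{ij}\mid\xi)$.

Now $\Lambda$ is an affine function of independent edge indicators. A pair with $i\in V$ and $j\notin V$ has coefficient $t_i(u^{c_ib_i}_{c_j}+\epsilon)$, and pairs inside $V$ have bounded coefficients. For an indicator $A$ of mean $p$, we have $\mathbb Ee^{xA}\le\exp\{p(e^x-1)\}$ and $\mathbb EAe^{xA}=pe^x$. The pairs inside $V$ thus contribute at most $(C\rho)^{|G|}e^{C\delta\lambda|V|}$. The remaining pairs and the constant term contribute at most
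$$\prod_{i\in V}\exp\big[-\lambda\{\psi_{c_ib_i}(t_i,\theta(\xi_i))-C(\epsilon+\delta+\eta)\}\big].$$
The constant $C$ does not depend on $\epsilon,\delta,\eta\le1$. Take these small, and sum over the at most $K^{|V|}$ choices of labels, using $\lambda\to\infty$. ∎

### Proof of Theorem 1

*Upper bounds.* Put $\nu=ne^{-s'\lambda}$, and apply Lemma 2 with an exponent $s''\in(s',s)$. On $\Omega_\eta$ and for large $n$, the probability that some set of size $k\le\delta n$ is $\epsilon$-closed is at most
$$\binom nke^{-s''\lambda k}\le\Big(\frac\nu{2k}\Big)^k.$$
If $m\ge\nu$, the sum of these bounds over $k\ge m$ is at most $(\nu/m)^m$. With Lemma 1 this proves (a), which is trivial for $m<\nu$. Summing over $m$ gives $\mathbb EN\le4\nu+ne^{-\zeta n}$. When $\rho\to0$ we have $\lambda=o(n)$, and all the upper bounds in (b) follow.

*Lower bounds.* Let $(a,b,\theta^\circ)$ attain the minimum in Eq. 1, put $\varphi(t)=-\psi_{ab}(t,\theta^\circ)$, and fix $\epsilon'>0$. The function $\varphi$ is convex, and by III its derivative is eventually positive. Taking $t$ just above $\inf\{t\ge0:\varphi'(t)>0\}$ gives
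$$\varphi'(t)>0,\qquad t\varphi'(t)-\varphi(t)<s+\epsilon'.$$

Let $I$ consist of the first $m=\lceil n/\lambda^2\rceil$ vertices. Let $I_0$ contain those $i\in I$ with $c_i=a$ and $|\theta(\xi_i)-\theta^\circ|<\eta$. Then $|I_0|$ is Binomial$(m,q)$ for some $q=q(\eta)>0$. Define $X'_{ib}$ and $d_i'$ like $X_{ib}$ and $d_i$, but count only neighbors outside $I$.

Condition on $\xi\in\Omega_\eta$ and let $i\in I_0$. Since $\rho\to0$ and $m=o(n)$,
$$\log\mathbb E(e^{tX'_{ib}}\mid\xi)=\lambda\{\varphi(t)+O(\eta)+o(1)\}.$$
Under the law tilted by $e^{tX'_{ib}}$, the variable $X'_{ib}/\lambda$ has mean $\varphi'(t)+O(\eta)+o(1)$ and variance $O(1/\lambda)$. Under the same law, $d_i'\le C_1\lambda$ with probability tending to 1, for a constant $C_1=C_1(t)$. Changing measure back gives, for small $\eta$ and large $n$,
$$\mathbb P\big(X'_{ib}\ge\lambda\varphi'(t)/2,\ d_i'\le C_1\lambda\mid\xi\big)\ge p_n:=e^{-(s+2\epsilon')\lambda}.$$

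Given $\xi$, these events are independent of each other and of the edges inside $I$. Let $H$ be the set of $i\in I_0$ for which the event occurs and $i$ has no neighbor in $I$. The conditional probability of having a neighbor in $I$ is at most $2B/\lambda$. Applying Markov's inequality to the number of vertices lost in this way, we obtain, uniformly in $x>0$,
$$\mathbb P(|H|\ge x/2)\ge(1-o(1))\,\mathbb P\{\mathrm{Bin}(m,qp_n)\ge x\}-e^{-\zeta n}.\tag{6}$$
Likewise $\mathbb E|H|\ge mqp_n/2-ne^{-\zeta n}$. Note that $mqp_n\ge ne^{-(s+3\epsilon')\lambda}$ for large $n$.

Apply Lemma 1 with $\epsilon(C_1+1)<\varphi'(t)/2$. On its event, Eq. 4 shows that every vertex of $H$ belongs to $\mathcal E$ or has a neighbor in $\mathcal E$. Thus $H\ne\emptyset$ implies $N>0$, and
$$|H|\le(1+\lambda^2)N+U,\qquad U=\sum_jd_j1(d_j>\lambda^2).$$
Here $\mathbb EU\le ne^{-\lambda^2}\mathbb Ee^{2d_1}\le ne^{7B\lambda-\lambda^2}$, which is negligible.

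Taking expectations gives the lower bound for $\mathbb EN$. Eq. 6 with $x=1$ gives the lower bound for $\mathbb P(N>0)$. Under the final hypothesis of (b), $mqp_n\to\infty$ for small $\epsilon'$, and Eq. 6 with $x=mqp_n/2$ gives the lower bound in probability. Let $\epsilon'\downarrow0$. ∎

### Proof of Theorem 2

Call an event *rare* if its probability is $O(e^{-R\lambda})$ for every fixed $R$. Rare events contribute $o(\nu_n)$ to the expected size of any set of vertices. Put $\epsilon_n=\max\{\lambda^{-3/2},(n\lambda)^{-1/4}\}$. Then $\lambda\epsilon_n\to0$, $n\epsilon_n^2/\lambda\to\infty$ and $\rho=O(\epsilon_n)$.

*Step 1: a sharper form of Eq. 4.* By the Hoeffding and Bernstein inequalities, the event $|T(\mathbf c)-\tau|>\epsilon_n$ is rare. Let $m=\lceil n/\lambda^3\rceil$, which tends to infinity. By Theorem 1(a), the event $N\ge m$ is rare.

The number of edges meeting a fixed set of $m$ vertices is dominated by a binomial variable with mean $O(n/\lambda^2)$. It exceeds $n/\lambda$ with probability at most $e^{-n/\lambda}$. There are $e^{o(n/\lambda)}$ such sets, so it is rare that any of them meets more than $n/\lambda$ edges.

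Outside these rare events, $\hat{\mathbf c}$ and all its single switches have $T=\tau+O(\epsilon_n)$. By IV, the last paragraph of the proof of Lemma 1 now gives Eq. 4 with $\epsilon=C\epsilon_n$.

*Step 2: errors are isolated.* Choose $C_1$ with $\mathbb P(d_1>C_1\lambda)\le e^{-2s\lambda}$, and put
$$y_n=C\epsilon_n(C_1+1)\lambda\to0,\qquad H^-=\{i:X_i>y_n\},\qquad H^+=\{i:X_i\ge-y_n\}.$$
We claim that
$$\mathbb E|\mathcal E\setminus H^+|+\mathbb E|H^-\setminus\mathcal E|=o(\nu_n).\tag{7}$$
By Step 1, outside a rare event, a vertex $i$ in either difference has $d_i>C_1\lambda$ or has a neighbor in $\mathcal E$. The first possibility contributes at most $ne^{-2s\lambda}$.

For the second, take $\epsilon,\delta,\eta$ from Lemma 2 with $s'=3s/4$. Outside a rare event, $\mathcal E\cup\{i\}$ is $\epsilon$-closed and has at most $2\delta n$ vertices. The connected component of $i$ in the graph induced on this set is also $\epsilon$-closed, and it has at least two vertices. We count such components through their spanning trees, as in ref. 20. By Lemma 2, on $\Omega_\eta$ the probability that one exists is at most
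$$\sum_{k\ge2}\binom{n-1}{k-1}k^{k-2}(C\rho)^{k-1}e^{-3s\lambda k/4}=O(\lambda e^{-3s\lambda/2}).$$
Summing over $i$ proves Eq. 7.

*Step 3: one Poisson vertex.* This is the calculation of Bahadur and Ranga Rao (21). Let $Z$ have independent Poisson coordinates with means $\lambda\theta^a_k$, and put $X^b=u^{ab}\cdot Z+\lambda v^{ab}$. If $(a,b)$ is not critical, Chernoff's bound gives $\mathbb P(X^b\ge y)=O(e^{-(s+\zeta)\lambda})$ for bounded $y$.

If $(a,b)$ is critical, tilting by $t=t_{ab}$ gives
$$\mathbb P(X^b\ge y)=e^{-s\lambda}\,\tilde{\mathbb E}\big(e^{-tX^b};X^b\ge y\big).$$
Under the tilted law, $X^b$ is a sum of $\lfloor\lambda\rfloor$ independent, identically distributed, centered compound Poisson variables of variance $\sigma_{ab}^2$, plus an independent tight term.

We use the local limit theorem (22, 23). For nonlattice summands it states that $\sigma_{ab}\sqrt\lambda$ times the probability of $[x,x+h]$ equals $h\phi(x/(\sigma_{ab}\sqrt\lambda))+o(1)$ uniformly in $x$, where $\phi$ is the standard normal density. For lattice summands of span $h$, the same formula holds for the atom at each lattice point $x$. Summing over intervals or atoms gives
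$$\mathbb P(X^b\ge y)\asymp\lambda^{-1/2}e^{-s\lambda}\quad\text{for bounded }y.$$
In the nonlattice case it gives
$$\mathbb P(X^b\ge y)\sim\frac{\phi_0\,e^{-s\lambda}}{t_{ab}\sigma_{ab}\sqrt\lambda}\quad\text{when }y\to0.$$
The same estimates hold with strict inequality.

Now let $(a,b)$ and $(a,b')$ be distinct critical pairs, and write $z=t_{ab}u^{ab}$ and $z'=t_{ab'}u^{ab'}$. Suppose $z=z'$. Stationarity in $t$ then gives $t_{ab}v^{ab}=t_{ab'}v^{ab'}$. One of $\ell_b,\ell_{b'}$ is therefore a convex combination of the other and $\ell_a$, and it is nowhere the strict maximum. This contradicts $s>0$, so $z\ne z'$. For bounded $y$, it follows that
$$\mathbb P(X^b\ge y,\,X^{b'}\ge y)\le C\,\mathbb Ee^{(t_{ab}X^b+t_{ab'}X^{b'})/2}=C\exp\Big\{-s\lambda-\frac\lambda2\sum_k\theta^a_k\big(e^{z_k/2}-e^{z'_k/2}\big)^2\Big\}.$$
Hence the tail of $\max_{b\ne a}X^b$ is asymptotic to the sum of the individual tails.

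*Step 4: factorial moments.* Fix $k$ vertices. Condition on $\mathbf c$, with block frequencies within $\epsilon_n$ of $\pi$; the complementary event is rare. Delete the edges among the $k$ vertices. Their count vectors are then independent, with independent binomial coordinates.

For any fixed $C_2$, the binomial point probabilities at values up to $C_2\lambda$ are $1+O(\lambda\epsilon_n+\lambda^2/n)=1+o(1)$ times the Poisson probabilities of Step 3. For large $C_2$, greater values have probability $O(e^{-(k+1)s\lambda})$ under either law. Some deleted edge is present with probability $O(\rho)$, independently of these counts, and restoring the deleted edges shifts each score by $O(1)$. By Step 3, this changes the joint tail probability by a factor $1+O(\rho)$.

Thus, for $H=H^+$ or $H^-$,
$$\mathbb E|H|\asymp\nu_n,\qquad\mathbb E\{|H|(|H|-1)\cdots(|H|-k+1)\}\sim(\mathbb E|H|)^k.$$
In the nonlattice case, $\mathbb E|H|\sim C_Q\nu_n$. Eq. 7 now gives the assertions about $\mathbb EN$.

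For the other assertions, pass to a subsequence along which $\nu_n$ and $\mathbb E|H^\pm|$ converge in $[0,\infty]$. If $\nu_n$ is bounded, then $H^-\subseteq\mathcal E\subseteq H^+$ except with probability $o(\nu_n)$. When $\nu_n\to0$, Bonferroni's inequalities give $\mathbb P(H^\pm\ne\emptyset)\sim\mathbb E|H^\pm|$. When the limit is positive and finite, the method of moments gives Poisson limits for $|H^\pm|$. Finally, if $\nu_n\to\infty$, Chebyshev's inequality and Eq. 7 give $N\ge|H^-|-o_P(\nu_n)\to\infty$ in probability. ∎

### Proof of Theorem 3

Put $\alpha=\lambda^{-1/2}$, and let $h=h(\mathbf e)$ be the fraction of vertices with $e_i\ne c_i$. By Lemma 1 there is a sequence $\eta=\eta_n\to0$, with $\eta\ge\alpha^{1/4}$, such that $h(\hat{\mathbf c})\le\eta^2$ with probability tending to 1. Call a term *negligible* if it is $o_P(\alpha^2+h^2)$ uniformly over assignments with $h\le\eta^2$.

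*Step 1: a quadratic expansion.* Let $\Delta_i=\mathbf 1_{e_i}-\mathbf 1_{c_i}$, where $\mathbf 1_a$ is the $a$th coordinate vector. Then
$$M(\mathbf e)-M(\mathbf c)=\frac1{n\lambda}\sum_i(\Delta_iZ_i^T+Z_i\Delta_i^T)+\frac1{n\lambda}\sum_{i,j}A_{ij}\Delta_i\Delta_j^T.$$
Given $\xi$, each entry of $\sum A_{ij}\Delta_i\Delta_j^T$ has variance $O(n\lambda h^2)$. For fixed $\epsilon>0$, Bernstein's inequality shows that it deviates from its mean by more than $\epsilon n(1+\lambda h^2)$ with probability at most $2e^{-\zeta n}$. There are only $e^{o(n)}$ assignments with $h\le\eta^2$. So the last term equals $n^{-2}\sum w(\xi_i,\xi_j)\Delta_i\Delta_j^T$ plus a negligible term.

We have $\mathbb E|Z_i/\lambda-\theta(\xi_i)|^2=O(\alpha^2)$. By the Cauchy–Schwarz inequality, replacing $Z_i/\lambda$ by $\theta(\xi_i)$ in the first term costs $\sqrt h\,O_P(\alpha)=o_P(\alpha)$. Also $\rho+|T(\mathbf c)-\tau|=o_P(\alpha)$. Expand to second order using IV, and make this replacement in the second-order term only. This gives
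$$Q(\mathbf e)-Q(\mathbf c)=\frac1{n\lambda}\sum_iX_{ie_i}+\frac1{n^2}\sum_{i,j}\Delta_i^Tq(\xi_i,\xi_j)\Delta_j+\text{negligible}.\tag{8}$$
Here $q$ is a fixed Lipschitz matrix kernel, equal to $w\Gamma$ plus the contribution of $\frac12\nabla^2F(\tau)$.

Let $\mathcal H_{jk}=(\mathbf 1_{a_j}-\mathbf 1_{b_j})^Tq(x_j,x_k)(\mathbf 1_{a_k}-\mathbf 1_{b_k})$. The same expansion in the population shows that moving the cuts by $D$ changes $F$ by $-\frac12\sum\beta_jD_j^2+D^T\mathcal HD+o(|D|^2)$. By V(d), there is $\zeta_0\in(0,1)$ such that
$$D^T\mathcal HD\le\tfrac12(1-\zeta_0)\sum_j\beta_jD_j^2\quad\text{for all }D.\tag{9}$$

*Step 2: reduction to the cut points.* Let $I_j=\{i:|\xi_i-x_j|<\eta\}$. Call a change of label *regular* if, for some $j$, the vertex is in $I_j$ and the change is between $a_j$ and $b_j$. Let $nh_0$ be the number of other changes in $\mathbf e$. Let $nD_j(\mathbf e)$ be the number of regular changes in $I_j$ to $a_j$, minus the number to $b_j$. The quadratic term of Eq. 8 is then
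$$D(\mathbf e)^T\mathcal HD(\mathbf e)+O(\eta h^2+hh_0).$$

By V(c) and compactness, an irregular change of vertex $i$ to label $b$ has $\mathbb E(X_{ib}/\lambda\mid\xi_i)\le-2\zeta\eta$. The conditional fourth central moment of $X_{ib}/\lambda$ is $O(\alpha^4)$. Hence
$$\mathbb E\{(X_{ib}/\lambda+\zeta\eta)_+\mid\xi_i\}=O(\alpha^4/\eta^3)=o(\alpha^2).$$
Sum this over all possible irregular changes and apply Markov's inequality. Uniformly in $\mathbf e$, the irregular changes contribute at most $-\zeta\eta h_0+o_P(\alpha^2)$ to the linear term of Eq. 8. Since $h_0\le h\le\eta^2$, this contribution and the term $O(hh_0)$ together are at most $-h_0^2+o_P(\alpha^2)$.

*Step 3: scores near a cut.* For $i\in I_j$, put $Y_i=(\ell_{b_j}-\ell_{a_j})(Z_i/\lambda)$. Define $\tilde c_i=b_j$ if $Y_i\ge0$ and $\tilde c_i=a_j$ otherwise. Outside the sets $I_j$, put $\tilde c_i=c_i$.

Given $\xi_i=x_j+\alpha z$ with $z$ fixed, the central limit theorem shows that $Y_i/\alpha$ converges in law to $\mathcal N(\beta_jz,\sigma_j^2)$. Throughout $|z|<\eta/\alpha$, its variance is bounded, and its mean has the sign of $z$ and size at least $\beta_j|z|/2$. Chebyshev's inequality therefore justifies dominated convergence in $z$. Writing $\Phi$ for the normal distribution function, each of the two kinds of disagreement between $\tilde{\mathbf c}$ and $\mathbf c$ in $I_j$ has expected frequency
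$$\alpha\int_0^\infty\Phi(-\beta_jz/\sigma_j)\,dz+o(\alpha)=\alpha\phi_0\sigma_j/\beta_j+o(\alpha).$$

Similarly, for either sign,
$$\mathbb P(i\in I_j,\ 0\le\pm Y_i\le y)\le y/\beta_j+o(\alpha+y)\quad\text{uniformly in }y\ge0.$$
For bounded $y/\alpha$, this follows from the same dominated convergence. Suppose instead that $y/\alpha\to\infty$. The positions at which the conditional mean of $\pm Y_i$ lies in $[-\alpha,y+\alpha]$ have measure at most $(y+2\alpha)/(\beta_j-o(1))$. The other positions contribute $O(\alpha)$ by Chebyshev's inequality.

To pass from means to counts, generate the edges by comparing independent uniform variables with $\rho w(\xi_i,\xi_j)$. Consider the number of $i$ for which $(\xi_i,Z_i)$ lies in a given set. Resampling one $\xi_k$ changes this number by at most $1+\mathrm{Bin}(n-1,B\rho)$. Resampling one edge variable changes it by at most 2, and only with probability $O(\rho)$. By the Efron–Stein inequality, the corresponding frequency has variance $O(\lambda^2/n)=o(\alpha^2)$. Therefore
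$$h(\tilde{\mathbf c})=2\alpha\phi_0\sum_j\sigma_j/\beta_j+o_P(\alpha),\qquad D(\tilde{\mathbf c})=o_P(\alpha).\tag{10}$$

Next apply Chebyshev's inequality at $y=k\epsilon\alpha$, $k\ge1$, with tolerance $\epsilon(\alpha+y)$. For fixed $\epsilon$, the failure probabilities sum to $O(\lambda^3/n)$. Monotonicity in $y$ then gives
$$n^{-1}\#\{i\in I_j:0\le\pm Y_i\le y\}\le y/\beta_j+o_P(\alpha+y)\quad\text{uniformly in }y\ge0.$$
Consequently, uniformly over sets of $nx$ vertices of $I_j$ whose $Y_i$ have a common sign,
$$\frac1n\sum|Y_i|\ge\int_0^{\beta_jx}\{x-y/\beta_j-o_P(\alpha+x)\}\,dy=\tfrac12\beta_jx^2-o_P(\alpha^2+x^2).\tag{11}$$

*Step 4: comparison with $\tilde{\mathbf c}$.* Let $\mathbf e'$ be $\hat{\mathbf c}$ with its irregular changes undone. Let $nh_j^+$ count the vertices of $I_j$ with $(e'_i,\tilde c_i)=(a_j,b_j)$, and let $nh_j^-$ count those with the reverse pair. Put $\tilde h=h_0+\sum_j(h_j^++h_j^-)$. By the triangle inequality and Eq. 10,
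$$|h(\hat{\mathbf c})-h(\tilde{\mathbf c})|\le\tilde h,\qquad D_j(\hat{\mathbf c})=h_j^+-h_j^-+o_P(\alpha).$$
The linear term of Eq. 8 for $\mathbf e'$ falls short of that for $\tilde{\mathbf c}$ by exactly $n^{-1}\sum_{e'_i\ne\tilde c_i}|Y_i|$. Combining Eqs. 8–11 with Step 2 gives
$$0\le Q(\hat{\mathbf c})-Q(\tilde{\mathbf c})\le-h_0^2-\frac12\sum_j\beta_j\big\{(h_j^+)^2+(h_j^-)^2-(1-\zeta_0)(h_j^+-h_j^-)^2\big\}+o_P(\alpha^2+\tilde h^2).$$
Because $h_j^\pm\ge0$, we have $(h_j^+-h_j^-)^2\le(h_j^+)^2+(h_j^-)^2$. The right side is therefore at most $-\zeta\tilde h^2+o_P(\alpha^2+\tilde h^2)$. Hence $\tilde h=o_P(\alpha)$, and Eq. 10 completes the proof. ∎
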